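# A Short Proof of the Integrality Criterion for Stable Multi-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koster and Zymolka stated a condition on the odd cycles of a graph as necessary and sufficient for the linear relaxation of the stable multi-set polytope to be integral. In this paper we give a short, elementary treatment of this criterion, under their normalization that no vertex bound exceeds the bound of an incident edge. It rests on a single explicit point attached to each odd cycle.

The argument also shows that the criterion needs a correction. The stated condition is always sufficient, and it characterizes integrality for all subgraphs simultaneously. For a single graph it is not necessary, as an instance on five vertices shows. Adding one alternative for chords makes it necessary and sufficient for every graph.

We also give a short proof of their description of the polytope for complete graphs with a uniform odd edge bound and vertex bounds of at least half this value.

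*Keywords:* stable multi-sets, integral polytopes, odd cycles

## 1 Introduction

A stable multi-set of a graph assigns a non-negative integer to every vertex, subject to upper bounds on the single values and on the sum of the two values on each edge. Koster and Zymolka [4] began a systematic study of the convex hull of these vectors. Their main result is a criterion, in terms of odd cycles, for this polytope to coincide with its linear relaxation. Its proof combines a theorem on Chvátal-Gomory closures, an auxiliary graph, and a sequence of exchange arguments for a dual linear program.

The purpose of this paper is to show that none of these tools is needed. The edge equations of an odd cycle have exactly one solution, which can be written down. The relaxation fails to be integral precisely when one of these solutions, extended by zeros, is fractional and feasible. Testing feasibility yields the condition of [4], together with a condition on chords that is missing there. The "only if" part of the criterion is therefore false as stated. We prove its "if" part unchanged and its "only if" part in corrected form, both for arbitrary graphs.

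Section 2 recalls the statements of [4] and the related literature. Section 3 contains the whole proof of the criterion. In Section 4, we recover the statements of [4] on odd cycles and give the counterexample. Section 5 treats the remaining theorem of [4], on complete graphs, and Section 6 compares the proofs.

All graphs $G=(V,E)$ are finite and simple. We use the same letter for a cycle $C$ and its vertex set, and write $E(C)$ for its edge set. A *chord* of $C$ is an edge of $E\setminus E(C)$ with both ends in $C$. The graph $G_C=(C,E(C))$ is the cycle without its chords. For a vector $t$ and a set $S$ of indices, $t(S)=\sum_{i\in S}t_i$. The unit vector of $v$ is $e^v$, and $\mathbf 1$ is the all-one vector.

## 2 Preliminaries: the Stable Multi-Set Polytope

Let non-negative integers $\alpha_v$ for $v\in V$ and $\beta_{vw}$ for $vw\in E$ be given. The *model inequalities* are

$$0\le t_v\le\alpha_v\quad\forall v\in V,\qquad t_v+t_w\le\beta_{vw}\quad\forall vw\in E.$$

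They define the polytope $T_{LP}$. Its integer points form the set $T$ of stable multi-sets, and $T_{IP}=\mathrm{conv}(T)$. An edge $vw$ is *tight* at $t$ if $t_v+t_w=\beta_{vw}$. Throughout the paper we assume

$$\max\{\alpha_v,\alpha_w\}\le\beta_{vw}\qquad\forall vw\in E. \tag{1}$$

This can be achieved without changing $T_{LP}$ by lowering $\alpha$. In [4], instances are further assumed to be *irreducible*: all bounds are positive, $\beta_{vw}<\alpha_v+\alpha_w$ on every edge, and every vertex $v$ has a neighbor $w$ with $\beta_{vw}=\alpha_w$. We do not need these assumptions.

A cycle $C$ is *odd-valued* if $\beta(C):=\sum_{vw\in E(C)}\beta_{vw}$ is odd, and *even-valued* otherwise. Adding its edge inequalities, halving and rounding down shows that the *cycle inequality*

$$t(C)\le\left\lfloor\tfrac12\beta(C)\right\rfloor \tag{2}$$

holds on $T_{IP}$.

Let $C$ be an odd cycle and $v\in C$. The path $G_C-v$ has a unique perfect matching $M_v$, and we put $m_v=\beta(M_v)$. The cycle will always be clear from the context. Consider the *vertex condition*

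$$\alpha_v+m_v<\tfrac12\beta(C)\qquad\text{for some }v\in C. \tag{3}$$

For odd $\beta(C)$, this is condition (10) of [4]. That paper makes the following three assertions, numbered as in its revised version of September 2001.

- *Theorem 5.6.* If $G$ has no odd-valued odd cycle, then $T_{IP}=T_{LP}$.
- *Theorem 5.8.* For an odd-valued odd cycle, (2) is dominated by a combination of the model inequalities exactly when (3) holds.
- *Corollary 5.9 (the criterion).* $T_{IP}=T_{LP}$ exactly when every odd-valued odd cycle satisfies (3).

The first is derived in [4] from a result of Gerards and Schrijver [2]. Gijswijt and Schrijver [3] study the same polytope under the name *$b$-stable set polytope*, for graphs without a bad $K_4$-subdivision.

Our proof uses no result from these papers, but one of its ideas is classical. Moving a point in opposite directions on the two sides of a bipartite subgraph is the standard way to study extreme points of the edge relaxation for stable sets. The description of those points goes back to Balinski [1] and Nemhauser and Trotter [7].

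The closest later work is the sequel by Koster and Zymolka [5, 6]. It shows that the extreme points of $T_{LP}$ are half-integer and have a special structure, sharpens the facet conditions for cycle inequalities, and discusses the effect of chords. We know this sequel only through its abstract. We therefore claim no priority for the structure of the extreme points, or for the observation that chords affect cycle inequalities.

## 3 The Integrality Criterion

For an odd cycle $C$, define the *cycle point* $x^C\in\mathbb R^V$ by

$$x^C_v=\begin{cases}\tfrac12\beta(C)-m_v&\text{if }v\in C,\\ 0&\text{otherwise.}\end{cases}$$

Condition (3) says that $x^C$ exceeds a vertex bound. In the same way, the *chord condition*

$$\beta_{vw}+m_v+m_w<\beta(C)\qquad\text{for some chord }vw\text{ of }C \tag{4}$$

says that $x^C$ exceeds the bound of a chord. Nothing else has to be tested.

**Lemma 3.1** *Assume (1), and let $C$ be an odd cycle. Then $x^C(C)=\frac12\beta(C)$. Moreover, $x^C\in T_{LP}$ if and only if neither (3) nor (4) holds.*

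**Proof.** Write $x=x^C$. For $vw\in E(C)$, the other edges of the cycle belong alternately to $M_v$ and $M_w$. Hence
$$x_v+x_w=\beta(C)-m_v-m_w=\beta_{vw}.$$
So all edges of the cycle are tight, and summing over them gives $x(C)=\frac12\beta(C)$.

Either of (3) and (4) makes $x$ infeasible. If neither holds, then $x\le\alpha$ and $x$ respects all chords. For $v\in C$ with neighbor $w$ on the cycle, (1) gives $x_v=\beta_{vw}-x_w\ge\beta_{vw}-\alpha_w\ge0$. For an edge $vw$ with $w\notin C$, it gives $x_v+x_w=x_v\le\alpha_v\le\beta_{vw}$. Thus $x\in T_{LP}$. ■

**Theorem 3.2** *Assume (1). Then $T_{IP}=T_{LP}$ if and only if every odd-valued odd cycle of $G$ satisfies (3) or (4).*

**Proof.** Suppose an odd-valued odd cycle $C$ satisfies neither condition. By Lemma 3.1, $x^C$ lies in $T_{LP}$ and violates (2). So $T_{IP}\ne T_{LP}$.

Conversely, suppose $T_{IP}\neq T_{LP}$. Then $T_{LP}$ has an extreme point $t$ for which $F=\{v:t_v\notin\mathbb Z\}$ is non-empty. Since the bounds are integers, $0<t_v<\alpha_v$ for all $v\in F$, and every tight edge has either both ends or no end in $F$. Let $H$ be the graph on $F$ formed by the tight edges.

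If $H$ were bipartite, we could add $\varepsilon$ to $t$ on one side and subtract it on the other, keeping every tight model inequality tight. The result would lie in $T_{LP}$ for small $\varepsilon$ of either sign, which is impossible at an extreme point. So $H$ contains an odd cycle $C$.

Summing the edge equations over $E(C)$ and over $M_v$ gives $t(C)=\frac12\beta(C)$ and $t(C)-t_v=m_v$. Hence $t_v=\frac12\beta(C)-m_v=x^C_v$ for all $v\in C$. As these values are fractional, $\beta(C)$ is odd. As $t$ respects all vertex bounds and chords, neither (3) nor (4) holds. ■

## 4 The Role of Chords

### 4.1 The vertex condition alone

We first determine what the condition of [4] characterizes.

**Corollary 4.1** *Assume (1), and let $(*)$ be the property that every odd-valued odd cycle of $G$ satisfies (3).*

*(i) If $(*)$ holds, then $T_{IP}=T_{LP}$. In particular, this is so if all odd cycles are even-valued.*

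*(ii) Property $(*)$ holds if and only if $T_{IP}=T_{LP}$ for every subgraph of $G$, induced or not, with the inherited bounds.*

*(iii) If no odd-valued odd cycle has a chord, or if all edge bounds are equal, then $(*)$ is equivalent to $T_{IP}=T_{LP}$.*

**Proof.** Part (i) is contained in Theorem 3.2. Both (1) and $(*)$ pass to subgraphs, which gives one direction of (ii). For the other, apply Theorem 3.2 to $G_C$ for each odd-valued odd cycle $C$. In (iii), no such cycle satisfies (4). Indeed, if all edge bounds are equal, the two sides of (4) are equal. ■

Part (i) consists of Theorem 5.6 of [4] and the "if" part of Corollary 5.9 of [4]. For stable sets, where all bounds are 1, every odd cycle is odd-valued and fails (3). Part (iii) then gives the familiar condition that $G$ be bipartite.

### 4.2 Dominated cycle inequalities

We call (2) *dominated* if some non-negative combination of model inequalities has the same left hand side and a right hand side that is no larger. The cycle point decides this question too.

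**Theorem 4.2** *Assume (1), and let $C$ be an odd-valued odd cycle. Then (2) is dominated if and only if (3) or (4) holds. It is dominated using only the model inequalities of $G_C$ if and only if (3) holds.*

**Proof.** If (3) holds at $v$, add $t_v\le\alpha_v$ to the edge inequalities of $M_v$. This gives $t(C)\le\alpha_v+m_v$, and the right hand side is an integer below $\frac12\beta(C)$.

If (4) holds at $vw$, add the edge inequality of $vw$, those of $M_v$, and those of $M_w$. This gives
$$2t(C)\le\beta_{vw}+m_v+m_w\le\beta(C)-1,$$
and we divide by two.

If neither holds, then $x^C$ satisfies all model inequalities and violates (2), so (2) is not dominated. The second statement is the first one applied to $G_C$. ■

The second statement is the one addressed by the proof of Theorem 5.8 in [4], whose linear program has multipliers only for the vertices and edges of the cycle. Corollary 5.9 of [4] would need it for all model inequalities of $G$, and there it fails.

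### 4.3 Two examples

Let $G$ consist of the cycle $C=v_1v_2v_3v_4v_5$ and the chord $v_1v_3$. This is the smallest graph in which an odd cycle has a chord. Its only odd cycles are $C$ and the triangle $v_1v_2v_3$.

**Proposition 4.3** *There is an irreducible instance on $G$ with $T_{IP}=T_{LP}$ in which $C$ is odd-valued and does not satisfy (3).*

**Proof.** Take $\alpha=(2,2,2,1,1)$, $\beta_{v_4v_5}=1$, and bound 2 on the other five edges. Every edge satisfies $0<\max\{\alpha_v,\alpha_w\}\le\beta_{vw}<\alpha_v+\alpha_w$. Every vertex is joined by an edge of bound 2 to a vertex of bound 2. So the instance is irreducible.

We have $\beta(C)=9$ and $(m_{v_1},\dots,m_{v_5})=(3,4,3,4,4)$. The sums $\alpha_v+m_v$ are $5,6,5,5,5$, so (3) fails. On the other hand, $\beta_{v_1v_3}+m_{v_1}+m_{v_3}=8<9$, so (4) holds. The triangle has value 6. By Theorem 3.2, $T_{IP}=T_{LP}$. ■

Here the cycle inequality $t(C)\le4$ is the sum of $t_{v_4}+t_{v_5}\le1$ and half of each edge inequality of the triangle.

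Restricting $(*)$ to chordless cycles does not repair the criterion. On the same graph, give the chord bound 4, and give all vertices and all other edges bound 3. The only chordless odd cycle has value 10. Nevertheless, $\frac32\mathbf 1$ lies in $T_{LP}$ and violates the cycle inequality $t(C)\le7$.

## 5 Complete Graphs

Theorem 5.14 of [4] describes $T_{IP}$ for complete graphs with a uniform odd edge bound. It is proved there by constructing multipliers for an arbitrary facet defining inequality. Again, it is shorter to work with points.

**Theorem 5.1 (Koster and Zymolka [4])** *Let $G=K_n$ with $n\ge2$, let all edge bounds equal $\beta=2q+1$, and let $q+1\le\alpha_v\le\beta$ for all $v\in V$. Then $T_{IP}$ is the solution set of the model inequalities and the clique inequalities*

$$\sum_{v\in S}(t_v-q)\le1\qquad\forall S\subseteq V,\ |S|\ge2. \tag{5}$$

**Proof.** Let $t\in T$. At most one coordinate of $t$ exceeds $q$. The two largest terms in (5) have sum at most 1 by their edge inequality, and all other terms are non-positive. So (5) holds on $T_{IP}$.

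For the converse, note that setting a coordinate to zero maps $T$, and hence $T_{IP}$, into itself. By convexity, $0\le t\le y$ and $y\in T_{IP}$ therefore imply $t\in T_{IP}$. Let $t$ satisfy the model inequalities and (5), and put $S=\{v:t_v>q\}$.

If $\sum_{v\in S}(t_v-q)\le1$, take $y=q\mathbf 1+\sum_{v\in S}(t_v-q)e^v$. Then $t\le y$, and $y$ is a convex combination of the points $q\mathbf 1$ and $q\mathbf 1+e^v$ of $T$.

Otherwise, (5) forces $S=\{u\}$ with $q+1<t_u\le\alpha_u$. Let $y(s)$ have value $s$ at $u$ and $\beta-s$ elsewhere. The edge inequalities give $t\le y(t_u)$. The point $y(t_u)$ lies on the segment between $y(q+1)$ and $y(\alpha_u)$. Both ends belong to $T$, because their coordinates outside $u$ are integers between 0 and $q$. ■

## 6 Concluding Remarks

Table 1 sets the arguments of [4] beside those given here. Apart from the fact that a polytope is the convex hull of its extreme points, the proof of the criterion uses only that a graph without odd cycles is bipartite. In particular, it needs no duality, total unimodularity, Chvátal rank, or half-integrality theorem.

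| Result in [4] | Argument in [4] | Argument here |
|---|---|---|
| Theorem 5.6 | Chvátal-Gomory closure from [2], auxiliary graph, case analysis | special case of Theorem 3.2 |
| Theorem 5.8 | integer optimum of a dual program by exchanges (Lemma 5.7), then two summations | evaluate (2) at $x^C$; chords included |
| Corollary 5.9 | both of the above | feasibility of $x^C$ and one perturbation; corrected by (4) |
| Theorem 5.14 | multipliers for an arbitrary facet | two explicit dominating points |

Table 1: The two sets of proofs.

The proof also provides a short certificate whenever $T_{IP}\ne T_{LP}$, namely an odd-valued odd cycle whose cycle point is feasible. We have not addressed the complexity of finding such a cycle.
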